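\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\usepackage[noadjust,sort]{cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}[definition]{Assumption}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{example}[definition]{Example}
\newtheorem{problem}[definition]{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newenvironment{proofof}[1]{\par\smallskip\noindent\hspace{2em}{\itshape Proof of #1: }}{\hfill$\blacksquare$\par\smallskip}

\title{\LARGE \bf Exact Convex Performance Constraints\\ for Containing Epidemics in Temporal Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the allocation of a budget for containing a stochastic SIS epidemic on a given temporal network. The convex program of Ogura and Harada for this problem constrains a linear upper bound on the infection probabilities, and therefore gives only a sufficient condition. We show that the exact infection probabilities are log-convex in the variables $\beta_i^{-\lambda}$ and $\delta_i^{1+\lambda}$, where $\beta_i$ and $\delta_i$ are the transmission and recovery rates, once $\lambda$ exceeds an explicit threshold of order $\sqrt\sigma+\sigma^2$. Here $\sigma$ is the time integral of the largest infection rate to which a single node can be exposed. For posynomial performance measures with nonnegative exponents and costs that are convex in these variables, the allocation problem is thus equivalent to a convex feasibility problem. For flatter costs with diminishing returns, we lose a budget factor that is bounded in terms of $\sigma$ and the tuning ranges alone. For Lipschitz performance measures, these guarantees are attained up to an additive error by a randomized polynomial-time algorithm. For large $\sigma$, the order $\sigma^2$ is optimal for convexity and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for efficient computation.
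\end{abstract}

\section{INTRODUCTION}

Convex optimization is a standard tool for deciding where to spend limited resources against an epidemic in a contact network. For \emph{static} networks, Preciado et al.~\cite{Preciado2014} showed that the decay rate of the linearized susceptible--infected--susceptible (SIS) model can be optimized by geometric programming. Ogura et al.~\cite{Ogura2020} extended this approach to various norms of positive linear systems. For \emph{temporal} networks, Ogura and Harada~\cite{OH} gave a convex feasibility problem whose solutions meet a budget and a finite-time performance requirement. Related convexity results for time-varying positive linear systems are due to Colaneri et al.~\cite{Colaneri2014} and Zhao et al.~\cite{Zhao2020}. More recently, Somers and Manchester~\cite{Somers2023} obtained sparse, multi-stage allocations on temporal networks by exponential cone programming.

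All of these programs concern a linear system, which only bounds the stochastic epidemic from above. They can therefore ask for unnecessary resources, and the program in~\cite{OH} can be infeasible when no resource is needed at all. Tighter transient bounds are available for the model without recovery~\cite{Lee2019}, but they are still one-sided. Guarantees relative to the optimum of a stochastic model were obtained by Babay et al.~\cite{Babay2022} for a different problem, namely, deleting edges or nodes of a static network against an SIR epidemic. Their approximation factors are constant or logarithmic under conditions on the cuts or on the number of paths, and are polynomial in the network size in general. To our knowledge, no exact convex formulation has been given for the stochastic SIS model on general networks.

In this paper, we show that the linear bound can be dispensed with. Let $\sigma$ be the time integral of the largest infection rate to which one node can be exposed. We prove that the exact performance constraint of~\cite{OH} is convex in suitable powers of the rates. The exponent needed is $O(\sqrt\sigma+\sigma^2)$ and has no other dependence on the network, the horizon, or the recovery rates. If the costs are steep enough to be convex in the same variables, we obtain a convex certificate that is \emph{necessary and sufficient}. For the remaining costs allowed in~\cite{OH}, the certificate is sufficient, and is necessary up to a budget factor controlled by $\sigma$ and the tuning ranges. This factor is large when $\sigma$ is large and the costs are flat. We show that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, a factor of the same exponential form is unavoidable for efficient algorithms, already for narrow tuning ranges.

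Our proof uses the graphical representation of the SIS model~\cite{Harris1978} and Russo's formula~\cite{Grimmett1999}. One step is a weighted variant of the satisfiability coding lemma of Paturi, Pudl\'ak, and Zane~\cite{PPZ}, which Scheder and Tan~\cite{Scheder2013} used to bound the number of pivotal variables of a Boolean formula. The main new step is an ordering of the pivotal arcs that confines this estimate to the contacts along a single path.

The remainder of the paper has the following structure. Section~\ref{sec:setting} recalls the model and the problem. Section~\ref{sec:main} states the results. The positive results are proved in Section~\ref{sec:proof}, and the lower bounds in Section~\ref{sec:lower}.

\subsection{Mathematical Preliminaries}

A nonnegative function $g$ on a convex set is called \emph{log-convex} if $g((1-s)z+sz')\le g(z)^{1-s}g(z')^s$ for all $z$, $z'$, and $s\in(0,1)$. Log-convex functions are convex. They are closed under sums (by H\"older's inequality), products, positive powers, maxima, and pointwise limits. We write $\E$ for expectation and $1_{\mathcal A}$ for the indicator of an event~$\mathcal A$.

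\section{PROBLEM SETTING}\label{sec:setting}

This section recalls the setting of~\cite{OH} and the limitation of the certificate given there.

\subsection{SIS Model over Temporal Networks}

A \emph{temporal network} assigns to each $t\in[0,T]$ an undirected graph on the nodes $v_1,\dots,v_n$. It is right-continuous and changes finitely many times. Let $N_i(t)$ be the index set of the neighbors of $v_i$ at time~$t$.

The SIS model is the Markov process $x(t)\in\{0,1\}^n$ in which $x_i$ jumps from $1$ (infected) to $0$ (susceptible) at rate $\delta_i$, and from $0$ to $1$ at rate $\beta_i\sum_{j\in N_i(t)}x_j(t)$. We write
\[
p_i(t)=\Pr(x_i(t)=1),\qquad p=(p_1,\dots,p_n).
\]
The distribution of $x(0)$ is given and does not depend on the rates. Its entries may be correlated. As in~\cite{OH}, we assume $p_i(0)>0$ for all $i$, so that $p$ is positive.

\subsection{Problem Formulation}

The rates are chosen from the box
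\begin{equation}\label{eq:box}
0<\underline\beta_i\le\beta_i\le\bar\beta_i,\qquad 0<\underline\delta_i\le\delta_i\le\bar\delta_i,
\end{equation}
at the cost $R(\beta,\delta)=\sum_i(\phi_i(\beta_i)+\psi_i(\delta_i))$. We call $(\bar\beta,\underline\delta)$ the \emph{nominal} rates. The outcome is measured by a positive functional $J(p)$.

\begin{problem}[\cite{OH}]\label{prb}
Given $\bar J>0$ and $\bar R>0$, find rates in the box~\eqref{eq:box} such that $J(p)\le\bar J$ and $R(\beta,\delta)\le\bar R$.
\end{problem}

We allow the same performance measures as~\cite{OH}, where they are called generalized posynomials with nonnegative exponents.

\begin{assumption}\label{asm:J}
$J$ is a pointwise limit of functionals, each built from positive constants and evaluations $p\mapsto p_i(t)$ by finitely many sums, products, positive powers, and maxima.
\end{assumption}

Let $\bar p$ solve $d\bar p_i/dt=\beta_i\sum_{j\in N_i(t)}\bar p_j-\delta_i\bar p_i$ with $\bar p(0)=p(0)$. The main theorem of~\cite{OH} replaces $J(p)\le\bar J$ with the stronger requirement $J(\bar p)\le\bar J$, and shows that the resulting problem is convex in logarithmic variables for posynomial costs. What is lost in this replacement cannot be made up by a larger budget.

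\begin{example}\label{ex:gap}
Take two nodes that are always adjacent and are initially infected. Suppose $\min_i\underline\beta_i>\max_i\bar\delta_i$. Let $J(p)=p_1(T)$, and let $\bar J<1$ be its value at the nominal rates. Then the requirement is met without any investment. However, $\bar p_1(T)>1$ throughout the box, so the program of~\cite{OH} is infeasible for every~$\bar R$.
\end{example}

\section{MAIN RESULTS}\label{sec:main}

We state the convexity theorem in Subsection~\ref{sub:convex} and the resulting certificate in Subsection~\ref{sub:cert}. Subsection~\ref{sub:comp} treats computation and the optimality of the exponent.

\subsection{Log-Convexity of the Infection Probabilities}\label{sub:convex}

\begin{definition}
The \emph{exposure} of an instance is
\[
\sigma=\int_0^T\max_i\,\bar\beta_i\,|N_i(t)|\,dt .
\]
We exclude the trivial case $\sigma=0$ and define
\[
\lambda_*=\begin{cases}90\sqrt\sigma,&\text{if }\sigma\le1/4,\\ (8\sigma+6)^2,&\text{if }\sigma>1/4.\end{cases}
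\]
\end{definition}

For $\lambda>0$, we use the variables
\begin{equation}\label{eq:var}
b_i=\beta_i^{-\lambda},\qquad d_i=\delta_i^{1+\lambda},
\end{equation}
in which the constraints~\eqref{eq:box} again describe a box, denoted by~$\mathcal B$.

\begin{theorem}\label{thm:convex}
Let $\lambda\ge\lambda_*$. Then $p_i(t)$ is a log-convex function of $(b,d)\in\mathcal B$ for all $i$ and $t\in[0,T]$. Under Assumption~\ref{asm:J}, the function $f(b,d)=\log J(p)$ is convex on~$\mathcal B$.
\end{theorem}

The theorem concerns the Markov process with $2^n$ states itself. It does not require the epidemic to be subcritical or the degrees to be large.

\subsection{Convex Feasibility Certificate}\label{sub:cert}

We measure the steepness of the costs by a number $\alpha\ge0$.

\begin{assumption}\label{asm:cost}
On the intervals in~\eqref{eq:box}, the costs are continuously differentiable, $\phi_i'\le0\le\psi_i'$, and $\phi_i(\bar\beta_i)=\psi_i(\underline\delta_i)=0$. Moreover, $s^{1+\alpha}\phi_i'(s)$ and $s^{-\alpha}\psi_i'(s)$ are nondecreasing in~$s$.
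\end{assumption}

\begin{example}
Positive multiples of $\beta_i^{-\alpha}-\bar\beta_i^{-\alpha}$ and $\delta_i^{1+\alpha}-\underline\delta_i^{1+\alpha}$ satisfy the assumption.
\end{example}

\begin{example}
In~\cite{OH}, up to additive constants, $\phi_i$ is a posynomial in $\beta_i$ and $\psi_i$ is a posynomial in $\hat\delta-\delta_i$ for some $\hat\delta>\max_i\bar\delta_i$. Hence $s\phi_i'(s)$ and $(\hat\delta-s)\psi_i'(s)$ are nondecreasing. Since $J(p)$ is nondecreasing in $\beta$ and nonincreasing in $\delta$, nothing is lost by discarding the values of $\beta_i$ above the minimizer of $\phi_i$ and the values of $\delta_i$ below the minimizer of~$\psi_i$. After this, and after subtracting the minimum cost, Assumption~\ref{asm:cost} holds with $\alpha=0$.
\end{example}

Define
\[
K=\max_i\max\Bigl\{\frac{\bar\beta_i}{\underline\beta_i},\frac{\bar\delta_i}{\underline\delta_i}\Bigr\},\quad
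\lambda=\max\{\alpha,\lambda_*\},\quad \Gamma=K^{\lambda-\alpha}.
\]
Fix any \emph{reference} rates $(\beta^0,\delta^0)$ satisfying~\eqref{eq:box}, and let
\begin{align*}
\tilde R(b,d)=R(\beta^0,\delta^0)
&+\sum_i\int_{\beta_i^0}^{\beta_i}\phi_i'(s)\,(\beta_i^0/s)^{\lambda-\alpha}\,ds\\
&+\sum_i\int_{\delta_i^0}^{\delta_i}\psi_i'(s)\,(s/\delta_i^0)^{\lambda-\alpha}\,ds .
\end{align*}
We identify $(\beta,\delta)$ with $(b,d)$ through~\eqref{eq:var}. The next theorem is our counterpart of the main theorem of~\cite{OH}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{asm:J} and~\ref{asm:cost}, the feasibility problem
\begin{equation}\label{eq:program}
\begin{aligned}
\text{find}\quad&(b,d)\in\mathcal B\\
\text{subject to}\quad&f(b,d)\le\log\bar J,\quad \tilde R(b,d)\le\bar R
\end{aligned}
\end{equation}
is convex, and each of its solutions solves Problem~\ref{prb}. Conversely, the following statements hold.
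\begin{enumerate}
\item If $\alpha\ge\lambda_*$, then \eqref{eq:program} and Problem~\ref{prb} have exactly the same solutions.
\item For any $\alpha\ge0$, if the reference rates are nominal, then every solution of Problem~\ref{prb} with budget $\bar R/\Gamma$ solves~\eqref{eq:program}.
\item For any $\alpha\ge0$, if the reference rates solve Problem~\ref{prb}, then they solve~\eqref{eq:program}.
\end{enumerate}
\end{theorem}

By Example~\ref{ex:gap}, the program of~\cite{OH} has neither the first property nor, with any finite factor, the second. By the third property, a solution found by that program can be used as the reference, and then \eqref{eq:program} is feasible as well.

The theorem also applies to the two optimization problems that are solved sub-optimally in~\cite{OH}. If $\alpha\ge\lambda_*$, then minimizing $R$ subject to $J(p)\le\bar J$, and minimizing $J(p)$ subject to $R\le\bar R$, are convex programs as they stand. For any $\alpha\ge0$ and the nominal reference, minimizing $\tilde R$ subject to $f\le\log\bar J$ meets the performance requirement at no more than $\Gamma$ times the optimal cost.

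\subsection{Computation and Its Limits}\label{sub:comp}

Although $f$ is defined through a process with $2^n$ states, simulation is enough to optimize it. In the next theorem, an \emph{operation} is an arithmetic operation, an evaluation of an elementary function, a uniform random draw, a sample of $x(0)$, an evaluation of $\tilde R$, or an evaluation of $J$ at a step function.

\begin{theorem}\label{thm:alg}
Let Assumptions~\ref{asm:J} and~\ref{asm:cost} hold. Suppose that $R\le C$ on the box and that $|J(p)-J(p')|\le C\sup_{i,t}|p_i(t)-p_i'(t)|$ for all $p,p'$ with entries in $(0,1]$. Let $0<\epsilon\le C$. If Problem~\ref{prb} has a solution, then a randomized algorithm returns rates in the box that satisfy
\begin{equation}\label{eq:guarantee}
J(p)\le\bar J+\epsilon,\qquad R(\beta,\delta)\le\Gamma\,(\bar R+\epsilon)
\end{equation}
with probability at least $2/3$. Its expected number of operations is polynomial in $n$, the number of changes of the network, $\sigma$, $T\max_i\bar\delta_i$, and $C/\epsilon$.
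\end{theorem}

Recall that $\Gamma=1$ when $\alpha\ge\lambda_*$. Our last theorem shows that the quadratic growth of $\lambda_*$ cannot be reduced.

\begin{theorem}\label{thm:lower}
There is an absolute constant $\gamma>0$ such that the following hold for every integer $\ell\ge1$ and $\sigma=3\ell$.
\begin{enumerate}
\item If $0<\lambda\le\gamma\sigma^2-\sigma$, then there is an instance with exposure $\sigma$ in which some $p_i(T)$ is not convex in the variables~\eqref{eq:var}.
\item Fix rational numbers $K\in(1,\e^{1/\ell}]$ and $\alpha\ge0$ such that
\[
\Gamma_0=\tfrac1{32}K^{(\gamma\sigma^2-\alpha)/2}\ge1 .
\]
Consider the solvable instances with these $\sigma$, $K$, and $\alpha$ that satisfy the hypotheses of Theorem~\ref{thm:alg} with $C=n$. There is $\epsilon>0$ such that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm attains~\eqref{eq:guarantee}, with $\Gamma_0$ in place of $\Gamma$, with probability at least $2/3$ on all of them.
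\end{enumerate}
\end{theorem}

Thus, for large $\sigma$, the complexity of Problem~\ref{prb} changes at a steepness of order~$\sigma^2$. If $\alpha\ge(8\sigma+6)^2$, no budget factor is needed. If $\alpha\le\gamma\sigma^2/2$, the choice $K=1+1/\ell$ shows that even a factor $\e^{\Omega(\sigma)}$ is hard to achieve.

\section{PROOF}\label{sec:proof}

This section proves Theorems~\ref{thm:convex}, \ref{thm:main}, and~\ref{thm:alg}. We approximate the epidemic by a finite percolation model, isolate the negative part of the second derivative of its connection probability, and then bound that part.

\subsection{A Percolation Model}

Fix a node $v_k$, a time $t\in(0,T]$, and a deterministic set $S$ of indices of initially infected nodes. Take a partition $0=t_0<\dots<t_L=t$ that contains all change times of the network in $[0,t]$. We require the steps $h_r=t_r-t_{r-1}$ to satisfy $\bar\beta_ih_r\le1/5$ and $\bar\delta_ih_r\le1$ for all $i$ and~$r$.

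Form a directed graph on the vertices $(i,r)$, where $r\in\{0,\dots,L\}$ is called the \emph{layer}. Each arc $a$ is open with probability $q_a$, independently of the others, and has a \emph{weight} $c_a$. There are two kinds of arcs.
\begin{itemize}
\item The \emph{hold arc} $(i,r-1)\to(i,r)$ has $c_a=\delta_ih_r$ and $q_a=\e^{-c_a}$.
\item For $j\in N_i(t_{r-1})$, the \emph{contact arc} $(j,r-1)\to(i,r)$ has $c_a=1$ and $q_a=\beta_ih_r$.
\end{itemize}
The weight of a path is the sum of the weights of its arcs. The \emph{mass} of an arc is $m_a=c_aq_a/(1-q_a)$. Both $c_a$ and $m_a$ lie in $(0,1]$. The probabilities of the contact arcs entering any one vertex of layer $r$ add up to at most $\sigma_r=h_r\max_i\bar\beta_i|N_i(t_{r-1})|$, and $\sum_r\sigma_r\le\sigma$.

We call the vertices of $S\times\{0\}$ \emph{sources} and $(k,L)$ the \emph{target}. Let $\mathcal A$ be the event that an open path leads from a source to the target, and let $P=\Pr(\mathcal A)$.

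\begin{lemma}\label{lem:limit}
As $\max_rh_r\to0$, the probability $P$ converges to the value of $p_k(t)$ for the initial set~$S$.
\end{lemma}

\begin{proof}
The set of vertices of layer $r$ that are reached from the sources is a Markov chain in~$r$. Its transition matrix is $I+h_rQ_r+O(h_r^2)=\exp(h_rQ_r)+O(h_r^2)$, where $Q_r$ is the generator of the SIS model on $[t_{r-1},t_r)$. Since the matrices are stochastic, the error in their product is $O(\sum_rh_r^2)$, which tends to zero.
\end{proof}

When $\mathcal A$ fails, let $\Pi$ be the set of closed arcs $a$ such that opening $a$ alone makes $\mathcal A$ occur. When $\mathcal A$ occurs, let $\Pi=\emptyset$. We call the arcs of $\Pi$ \emph{pivotal}.

\begin{lemma}\label{lem:hessian}
Let $\lambda>0$. Suppose that, for all rates in the box and all real numbers $\theta_a$,
\begin{equation}\label{eq:key}
\E\sum_{\substack{a,a'\in\Pi\\ a\ne a'}}m_am_{a'}\theta_a\theta_{a'}\le\lambda\,\E\sum_{a\in\Pi}m_a\theta_a^2 .
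\end{equation}
Then $P$ is log-convex on $\mathcal B$.
\end{lemma}

\begin{proof}
If the graph has no path from a source to the target, then $P\equiv0$. Otherwise $P>0$. Move along a line segment in $\mathcal B$ at constant speed, and denote derivatives by dots. Let $y_a=\log q_a$, and define $\theta_a$ by $\dot y_a=c_a\theta_a$. We have $y_a=\log h_r-\lambda^{-1}\log b_i$ for a contact arc and $y_a=-h_rd_i^{1/(1+\lambda)}$ for a hold arc. In both cases, differentiating twice gives
\begin{equation}\label{eq:ddy}
\ddot y_a=\lambda c_a\theta_a^2 .
\end{equation}

Regard $P$ as a multilinear polynomial in the $q_a$, and let $D_a=q_a\,\partial/\partial q_a$. Let $\mathcal C_a$ be the event that $\mathcal A$ occurs but fails once $a$ is closed. By Russo's formula,
\[
D_a^2P=D_aP=\Pr(\mathcal C_a)=\frac{m_a}{c_a}\Pr(a\in\Pi).
\]
For $a\ne a'$, let $\chi_{uu'}$ be the indicator of $\mathcal A$ when the states of $a$ and $a'$ are set to $u$ and $u'$, where $1$ means open. Then $D_aD_{a'}P=q_aq_{a'}\E[\chi_{11}-\chi_{10}-\chi_{01}+\chi_{00}]$. By monotonicity, the bracket equals $1$ if only $\chi_{11}$ is one, equals $-1$ if only $\chi_{00}$ is zero, and vanishes otherwise. Hence
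\[
D_aD_{a'}P=\Pr(\mathcal C_a\cap\mathcal C_{a'})-\frac{m_am_{a'}}{c_ac_{a'}}\Pr(a,a'\in\Pi).
\]
Let $Z=\sum_ac_a\theta_a1_{\mathcal C_a}$. The chain rule and~\eqref{eq:ddy} give $\dot P=\E Z$ and
\[
\ddot P=\E Z^2+\lambda\,\E\sum_{a\in\Pi}m_a\theta_a^2-\E\sum_{\substack{a,a'\in\Pi\\ a\ne a'}}m_am_{a'}\theta_a\theta_{a'} .
\]
Thus $\ddot P\ge\E Z^2$ by~\eqref{eq:key}. Since $Z$ vanishes outside $\mathcal A$, the Cauchy--Schwarz inequality yields $\dot P^2\le P\,\E Z^2\le P\ddot P$. Therefore $\log P$ is convex along the segment.
\end{proof}

\subsection{Ordering the Pivotal Arcs}

We explore the graph by a backward depth-first search, starting with a visit to the target. A visit to a vertex examines the arcs entering it one at a time, \emph{the hold arc first} and the contact arcs afterwards in a fixed order. Whenever an examined arc is open and its tail has not been visited, we visit the tail before continuing. The search examines exactly those arcs whose heads are joined to the target by an open path. In particular, it examines all pivotal arcs.

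For $a\in\Pi$, let $M_a$ be the total mass of the pivotal arcs examined \emph{after}~$a$. The next proposition bounds $M_a$ in terms of $\sigma$ alone. We will need no bound on the mass examined before~$a$.

\begin{proposition}\label{prop:moment}
If $\Pr(a\in\Pi)>0$, then
\[
\E[M_a(M_a+1)\mid a\in\Pi]\le(\lambda_*/4)^2 .
\]
\end{proposition}

\begin{proof}
Fix a history of the search, up to and including the examination of $a$, that is compatible with $a\in\Pi$. It suffices to prove the bound for each such history, and all probabilities in this proof are conditional on it. Call an arc \emph{free} if it has not been examined yet. The free arcs are independent and have their original probabilities. Let $\mathcal E=\{a\in\Pi\}$. On $\mathcal E$, the quantity $M=M_a$ is the total mass of the free pivotal arcs.

\emph{Step 1: The boundary of the search.}
Let $X$ be the set of vertices visited so far, and let $Y$ be the set of free arcs with heads in~$X$. Every examined open arc has both ends in $X$, and every vertex of $X$ is joined to the target by such arcs. Hence $X$ contains no source, and $\mathcal A$ occurs if and only if an open path leads from a source to~$X$.

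The head of an arc in $Y$ is a vertex whose visit is unfinished. These vertices form a path, so there is at most one of them in each layer. Each of them has had at least one arc examined, and hence its hold arc. Therefore $Y$ consists of contact arcs, and
\begin{equation}\label{eq:Y}
\sum_{a'\in Y}q_{a'}\le\sigma .
\end{equation}

Let $\mathcal U$ be the event that an open path, possibly of length zero, leads from a source to the tail of $a$ without meeting~$X$. Then $\mathcal E=\mathcal U\setminus\mathcal A$. The event $\mathcal U$ is preserved by opening arcs and does not depend on the arcs of~$Y$. If all arcs of $Y$ are closed, then $\mathcal A$ fails. Since $1-q\ge\e^{-5q/4}$ for $q\le1/5$, we obtain
\begin{equation}\label{eq:U}
\Pr(\mathcal U)\le\e^{5\sigma/4}\Pr(\mathcal E).
\end{equation}

\emph{Step 2: Heavy paths are unlikely.}
A \emph{free path} is a nonempty directed path of free arcs that ends in~$X$. Its last arc belongs to~$Y$. Suppose that $\mathcal E$ occurs and that a free path $\pi$ is open. A path witnessing $\mathcal U$ cannot meet $\pi$, because $\mathcal A$ fails. Hence $\mathcal E$ still occurs after any arcs of $\pi$ are closed. Summing over the states of these arcs gives
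\begin{equation}\label{eq:path}
\Pr(\pi\text{ is open}\mid\mathcal E)\le\prod_{a'\in\pi}q_{a'} .
\end{equation}

Fix $W>0$, and let $\mathcal L$ be the event that every open free path has weight at most~$W$. If $\mathcal L$ fails, then some open free path is \emph{minimal}, in the sense that its weight exceeds $W$ while that of each proper final segment does not. If two free paths have the same contact arcs, then one is a final segment of the other. A minimal path is therefore determined by its contact arcs. If it has $j\ge1$ contact arcs, then its hold arcs have total weight above $W-j$, and so they contribute a factor of at most $\e^{j-W}$ to~\eqref{eq:path}.

Fix the layers $r_1>\dots>r_j$ of the heads of the contact arcs, and choose these arcs backwards. The head of the last one is determined by $r_1$, by Step~1. The head of each earlier one is determined by its layer and by the contact arc that follows it. Hence the products of their probabilities add up to at most $\sigma_{r_1}\cdots\sigma_{r_j}$. Summing over the layers gives at most $\sigma^j/j!$. Consequently,
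\begin{equation}\label{eq:heavy}
\Pr(\mathcal L\text{ fails}\mid\mathcal E)\le\sum_{j\ge1}\e^{j-W}\frac{\sigma^j}{j!}=\frac{\e^{\e\sigma}-1}{\e^W}.
\end{equation}

\emph{Step 3: A coding inequality.}
For a configuration $\omega\in\mathcal E$, let $\Pi'(\omega)$ be the set of free pivotal arcs if $\omega\in\mathcal L$, and the empty set otherwise. Define
\[
\Xi=\prod_{a'\in\Pi'}\Bigl(1+\frac{m_{a'}}{W+1}\Bigr),\qquad \nu(H)=\prod_{a'\in H}\frac{c_{a'}}{W+1}.
\]
We claim that $\E[\Xi1_{\mathcal E}]\le\Pr(\mathcal U)$. Let $\omega^H$ be obtained from $\omega$ by opening the arcs in~$H$. Expanding the product and using the definition of the masses, we get
\[
\E[\Xi1_{\mathcal E}]=\sum_{\omega\in\mathcal E}\ \sum_{H\subseteq\Pi'(\omega)}\Pr(\omega^H)\,\nu(H).
\]
Every $\omega^H$ in this sum belongs to~$\mathcal U$. Fix $\omega'\in\mathcal U$, and call $H$ \emph{admissible} if $\omega'=\omega^H$ for some $\omega\in\mathcal E$ with $H\subseteq\Pi'(\omega)$. This $\omega$ is determined by~$H$. The claim follows if the sum of $\nu(H)$ over the admissible sets is at most one.

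To show this, run the following random procedure from~$\omega'$. If $\mathcal A$ fails in the current configuration, output the set of arcs closed so far. Otherwise, select by a fixed rule an open path from a source to $X$ that has only its last vertex in~$X$. This is a free path. Call one of its arcs a \emph{candidate} if the part of the path after that arc has weight at most~$W$. The candidates have total weight at most $W+1$. Close one candidate, choosing $a'$ with probability $c_{a'}/(W+1)$, and repeat. With the remaining probability, abort.

Let $H$ be admissible, with configuration $\omega$, and suppose that the arcs closed so far form a proper subset of~$H$. Then $H\neq\emptyset$, so $\omega\in\mathcal L$. Some arc that is pivotal in $\omega$ is still open, so $\mathcal A$ occurs. The selected path contains an arc of $H$, because $\mathcal A$ fails in~$\omega$. The part of the path after its last arc in $H$ is open in $\omega$, and hence has weight at most~$W$. That arc is therefore a candidate. By induction, the procedure closes exactly the arcs of $H$ with probability at least $\nu(H)$, and it then outputs~$H$. Different outputs are disjoint events, which proves the claim.

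\emph{Step 4: Moments.}
The claim and~\eqref{eq:U} give $\E[\Xi-1\mid\mathcal E]\le\e^{5\sigma/4}-1$, where $\Xi\ge1$. Since $\log(1+m/(W+1))\ge m/(W+2)$ for $0\le m\le1$, we have $\log\Xi\ge M/(W+2)$ on $\mathcal E\cap\mathcal L$. Define $V\ge0$ by $M=V(V+2)$. Markov's inequality and~\eqref{eq:heavy} show that, for every $W>0$,
\begin{equation}\label{eq:tail}
\Pr(V>W\mid\mathcal E)\le\frac{\e^{5\sigma/4}-1}{\e^W-1}+\frac{\e^{\e\sigma}-1}{\e^W}\le\frac{\e^{4\sigma}-1}{\e^W-1},
\end{equation}
where we used $5/4+\e<4$.

For $W\ge4\sigma$, the right-hand side is at most $\e^{4\sigma-W}$. Thus $V$ is stochastically dominated by $4\sigma+\xi$, where $\xi$ is exponential with mean one. Since $\E(1+\xi)^4=65<3^4$, Minkowski's inequality gives
\[
\E[M(M+1)\mid\mathcal E]\le\E[(V+1)^4\mid\mathcal E]\le(4\sigma+3)^4 .
\]
This proves the proposition for $\sigma>1/4$.

If $\sigma\le1/4$, then $\e^{4\sigma}-1\le7\sigma$, and~\eqref{eq:tail} gives
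\[
\E[M^2\mid\mathcal E]\le7\sigma\int_0^\infty\frac{4W^3+12W^2+8W}{\e^W-1}\,dW\le476\sigma,
\]
because the integral equals $24\zeta(4)+24\zeta(3)+8\zeta(2)<68$. By~\eqref{eq:Y} and~\eqref{eq:path}, the probability given $\mathcal E$ that some arc of $Y$ is open is at most~$\sigma$. If none is open, then all free pivotal arcs lie in $Y$, and $M\le5\sigma/4$. The Cauchy--Schwarz inequality now gives $\E[M\mid\mathcal E]\le5\sigma/4+\sqrt{476}\,\sigma\le24\sigma$. Since $500\sigma\le(90\sqrt\sigma/4)^2$, the proof is complete.
\end{proof}

\subsection{Proofs of the Theorems}

\begin{proofof}{Theorem~\ref{thm:convex}}
Let $\kappa=\lambda_*/4$. In every configuration, telescoping along the order of the search gives
\[
\sum_{a\in\Pi}\frac{m_a}{(\kappa+M_a)(\kappa+M_a+m_a)}\le\frac1\kappa .
\]
The Cauchy--Schwarz inequality then yields the Hardy-type bound
\[
\Bigl(\sum_{a\in\Pi}m_a\theta_a\Bigr)^2\le\sum_{a\in\Pi}m_a\theta_a^2\,\frac{(\kappa+M_a)(\kappa+M_a+m_a)}{\kappa}.
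\]
Subtract $\sum_{a\in\Pi}m_a^2\theta_a^2$ from both sides and use $m_a\le1$. We find that the left-hand side of~\eqref{eq:key} is at most
\[
\E\sum_{a\in\Pi}m_a\theta_a^2\Bigl(\kappa+2M_a+\frac{M_a(M_a+1)}{\kappa}\Bigr).
\]
By Proposition~\ref{prop:moment}, given $a\in\Pi$, the mean of $M_a(M_a+1)$ is at most $\kappa^2$, and hence the mean of $M_a$ is at most~$\kappa$. The factor in parentheses therefore has conditional mean at most $4\kappa=\lambda_*\le\lambda$. This proves~\eqref{eq:key}.

By Lemmas~\ref{lem:hessian} and~\ref{lem:limit}, $p_k(t)$ is log-convex for every deterministic initial set and every $t>0$. The case $t=0$ is trivial. Averaging over the initial set preserves log-convexity, and so do all the operations in Assumption~\ref{asm:J}.
\end{proofof}

\begin{proofof}{Theorem~\ref{thm:main}}
The function $f$ is convex by Theorem~\ref{thm:convex}. The function $\tilde R$ is separable, and
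\begin{align*}
\partial\tilde R/\partial b_i&=-\lambda^{-1}(\beta_i^0)^{\lambda-\alpha}\,\beta_i^{1+\alpha}\phi_i'(\beta_i),\\
\partial\tilde R/\partial d_i&=(1+\lambda)^{-1}(\delta_i^0)^{\alpha-\lambda}\,\delta_i^{-\alpha}\psi_i'(\delta_i).
\end{align*}
By Assumption~\ref{asm:cost}, these derivatives are nondecreasing in $b_i$ and $d_i$, respectively. Hence \eqref{eq:program} is convex.

In each integral defining $\tilde R$, the factor multiplying $\phi_i'$ or $\psi_i'$ is at least one when the rate moves from its reference in the direction of higher cost. It is at most one in the other direction. Thus $R\le\tilde R$, and every solution of~\eqref{eq:program} solves Problem~\ref{prb}.

If $\alpha\ge\lambda_*$, then $\lambda=\alpha$ and $\tilde R=R$, which gives statement~1. For the nominal reference, the constant term vanishes and the factors lie in $[1,\Gamma]$. Hence $\tilde R\le\Gamma R$, which gives statement~2. Statement~3 holds because $\tilde R=R$ at the reference rates.
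\end{proofof}

The next proof is a standard smoothing argument in the manner of~\cite{Flaxman2005}.

\begin{proofof}{Theorem~\ref{thm:alg}}
Use the nominal reference. Drop the fixed coordinates and identify $\mathcal B$ affinely with $[0,1]^k$, where $k\le2n$. The function
\[
\Phi=\max\{0,\ J(p)-\bar J,\ \Gamma^{-1}\tilde R-\bar R\}
\]
is convex and continuous. It vanishes at a solution $z^*$ of Problem~\ref{prb} and takes values in $[0,C]$. Since $R\le\tilde R$, any point with $\Phi\le\epsilon$ satisfies~\eqref{eq:guarantee}.

We first estimate $\Phi$ at a given point with mean absolute error at most~$\eta$. Since $|dp_i/dt|\le\max_j\bar\beta_j|N_j(t)|+\max_j\bar\delta_j$, a time grid with $O(1+(\sigma+T\max_j\bar\delta_j)C/\eta)$ points gives a step function within $\eta/(2C)$ of~$p$. By Hoeffding's inequality, polynomially many simulated trajectories give positive estimates of its values whose largest error has mean at most $\eta/(2C)$. Each trajectory has at most $n(\sigma+T\max_j\bar\delta_j)$ jumps on average. We insert the estimates into $J$ and clip the resulting value of $\Phi$ to $[0,C]$.

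Let $\xi$ be uniform on $[0,1]^k$. For $\tau\in(0,1)$, define $\Phi_\tau(z)=\E\,\Phi((1-\tau)z+\tau\xi)$. This function is convex, and $\Phi_\tau(z^*)\le\tau C$. Its $i$th partial derivative equals $(1-\tau)/\tau$ times the difference between the means of $\Phi((1-\tau)z+\tau\xi)$ with $\xi_i$ set to $1$ and to~$0$. Hence $2k$ estimates of $\Phi$ give a gradient estimate whose entries are bounded by $C/\tau$ and have bias at most $2\eta/\tau$.

Run $N$ steps of projected gradient descent with these estimates and step size $\tau/(C\sqrt N)$, and let $\bar z$ be the average iterate. The usual telescoping of the squared distances to $z^*$ gives
\[
\E\,\Phi_\tau(\bar z)\le\tau C+\frac{kC}{\tau\sqrt N}+\frac{2k\eta}{\tau}.
\]
Choose $\tau$, $N$, and $\eta$ so that each term is at most $\epsilon/9$. This is possible with $1/\tau$, $N$, and $C/\eta$ polynomial in $k$ and $C/\epsilon$. Output $(1-\tau)\bar z+\tau\xi$ with a fresh~$\xi$. The mean of $\Phi$ at this point is at most $\epsilon/3$, and Markov's inequality completes the proof.
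\end{proofof}

\section{LOWER BOUNDS}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}. We build a network in which half of the possible reduction of the logarithmic transmission rates brings only a small part of the benefit.

\subsection{A Network with Increasing Returns}

A \emph{block} consists of a \emph{hub} and $\ell$ complete binary trees of height~$\ell$. Leaves have level $0$ and roots have level~$\ell$. For $k=1,\dots,\ell$, each node of level $k$ is adjacent to its left child during $[2k-2,2k-1)$ and to its right child during $[2k-1,2k)$. The hub then meets the $\ell$ roots in turn, each for one unit of time, so that $T=3\ell$. There are no other contacts.

The leaves and the hub have the fixed transmission rate~$1$. Each other node $v$ is \emph{tunable}, with $\beta_v\in[1/K,1]$, where $1<K\le\e^{1/\ell}$. The network is a matching at every time, so $\sigma=3\ell$. For a tunable node $v$ of level $k$, put $u_v=-\log\beta_v$ and $w_v=2^{k-\ell}/\ell^2$. The numbers $w_v$ add up to one over the block. Let $\bar u=\sum_vw_vu_v$.

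Let $\bar q=1-1/\e$, and note that $2\bar q>1$. In the \emph{ideal} block there is no recovery, the leaves are initially infected independently with probability $\frac12(2\bar q)^{-\ell}$, and all other nodes are initially susceptible. Let $y$ be the probability that the hub of the ideal block is susceptible at time~$T$. Let $y_1>0$ be its value when all tunable rates equal $1/K$.

\begin{lemma}\label{lem:block}
There is an absolute constant $\gamma>0$ such that $\bar u\le\frac12\log K$ implies $y\le K^{-\gamma\sigma^2/2}y_1$.
\end{lemma}

\begin{proof}
Declare the link from a child to its parent $v$ open with probability $q_v=1-\e^{-\beta_v}$, independently for all links. By concavity, $\bar q/K\le q_v\le\bar q$. Call a leaf \emph{active} if it is initially infected and all links on its route to the root are open. A child has no contacts after meeting its parent. Hence a root is infected at time $2\ell$ exactly when its tree has an active leaf. If $\rho_j$ denotes the probability of this event for the $j$th tree, then $y=\prod_j(1-\bar q\rho_j)$.

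A given leaf is active with probability at least $\frac12(2\bar q)^{-\ell}(\bar q/K)^\ell\ge2^{-\ell-1}/\e$. One subtree of each height $k=0,\dots,\ell-1$ hangs off its route. By the union bound, the top of this subtree is infected from within the subtree with probability at most $\frac12(2\bar q)^{k-\ell}$. By independence, an active leaf is thus the only active leaf of its tree with conditional probability at least
\[
\gamma_0=\prod_{i\ge1}\bigl(1-\tfrac12(2\bar q)^{-i}\bigr)>0 .
\]

Let $v$ be a tunable node of level $k$ in the $j$th tree. If the tree has exactly one active leaf, and this is one of the $2^k$ leaves below $v$, then the infection of the root depends on one of the two links into~$v$. Moreover, $-d\log q_v/du_v=\beta_v/(\e^{\beta_v}-1)\ge1/2$. Russo's formula therefore gives $-\partial\rho_j/\partial u_v\ge\gamma_02^{k-\ell}/(4\e)$. It follows that
\[
\frac{\partial\log y}{\partial u_v}\ge\frac{\bar q\gamma_0}{4\e}\,\ell^2w_v=\gamma\sigma^2w_v,\qquad\gamma=\frac{\bar q\gamma_0}{36\e}.
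\]
Raising every $u_v$ to $\log K$, we obtain $\log y_1-\log y\ge\gamma\sigma^2(\log K-\bar u)$, which proves the lemma.
\end{proof}

Section~\ref{sec:setting} requires positive recovery rates and positive initial probabilities. We therefore use a \emph{perturbed} block. All its recovery rates are fixed at a small rational $\eta>0$, and its initial states are independent, with positive rational probabilities within $\eta$ of the ideal ones. Let $n_0$ be the number of nodes in a block. The ideal and perturbed processes can be coupled to agree unless an initial state differs or a recovery occurs. Hence the infection probability of the perturbed hub at time $T$ is within $n_0(1+T)\eta$ of $1-y$, for all transmission rates.

For $\alpha>0$, let $g_\alpha(u)=(\e^{\alpha u}-1)/(K^\alpha-1)$, and let $g_0(u)=u/\log K$. These functions are increasing and convex, map $[0,\log K]$ onto $[0,1]$, and satisfy
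\begin{equation}\label{eq:half}
g_\alpha\bigl(\tfrac12\log K\bigr)=\frac1{1+K^{\alpha/2}}\ge\tfrac12K^{-\alpha/2}.
\end{equation}

\subsection{Failure of Convexity and Hardness}

We use the following theorem of Dinur, Guruswami, Khot, and Regev~\cite{DGKR}. For every fixed $r\ge3$, it is NP-hard to approximate the minimum vertex cover of an $r$-uniform hypergraph within any fixed factor smaller than $r-1$.

\begin{proofof}{Theorem~\ref{thm:lower}}
For statement~1, take one block with $K=\e^{1/\ell}$, and set all $u_v$ equal to a common value~$u$. These rates form a line segment in $\mathcal B$, which is parametrized affinely by $g_\lambda(u)$. If $1-y$ were convex on this segment, then $y\ge0$ and~\eqref{eq:half} would give $y\ge\frac12K^{-\lambda/2}y_1$ at $u=\frac12\log K$. However, Lemma~\ref{lem:block} gives
\[
y\le K^{-(\lambda+\sigma)/2}y_1=\e^{-3/2}K^{-\lambda/2}y_1
\]
at this point. The violation is strict, so it persists in the perturbed block for small~$\eta$.

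For statement~2, let $r=\lfloor K^{\gamma\sigma^2/2}/2\rfloor$. Since $\Gamma_0\ge1$, we have $r\ge16$ and $r\ge K^{\gamma\sigma^2/2}/4$. Given an $r$-uniform hypergraph with at least one hyperedge, take a separate perturbed block for each of its vertices. Give each tunable node the cost $w_vg_\alpha(u_v)$, and let all other costs vanish. Define
\[
J(p)=\max_{H}\sum_{i\in H}p_{\mathrm{hub}(i)}(T),
\]
where $H$ ranges over the hyperedges. The hypotheses of Theorem~\ref{thm:alg} on $J$ and the costs hold with $C=n$.

Let $\epsilon=y_1/10$, and choose $\eta$ so that the perturbation changes $J(p)$ by at most~$\epsilon$. Choose a rational $\bar J\in[r-0.9y_1,\,r-0.8y_1]$. None of these constants, nor the size of a block, depends on the hypergraph. The construction therefore takes polynomial time.

Let $k\ge1$ be the size of a minimum vertex cover, and set $\bar R=k$. Setting all tunable rates to $1/K$ in the blocks of such a cover, and to $1$ elsewhere, costs $k$ and gives $J(p)\le r-y_1+\epsilon\le\bar J$. The instance is thus solvable.

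Conversely, consider any rates with $J(p)\le\bar J+\epsilon$ and $R\le\Gamma_0(k+\epsilon)$. Let $S$ be the set of vertices whose blocks have $\bar u>\frac12\log K$. If $S$ missed a hyperedge, then Lemma~\ref{lem:block} would give
\[
J(p)\ge r-rK^{-\gamma\sigma^2/2}y_1-\epsilon\ge r-0.6y_1>\bar J+\epsilon .
\]
Hence $S$ is a vertex cover. By Jensen's inequality and~\eqref{eq:half}, each block in $S$ costs at least $\frac12K^{-\alpha/2}$. Therefore
\[
|S|\le2K^{\alpha/2}\,\Gamma_0\,(k+\epsilon)\le\tfrac18K^{\gamma\sigma^2/2}k\le rk/2 .
\]

Suppose that an algorithm as in statement~2 exists. Run it, within its polynomial time bound, for every integer budget up to the number of vertices, and keep the smallest set $S$ that is a vertex cover. With probability at least $2/3$, this approximates the minimum vertex cover within the factor $r/2<r-1$. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{proofof}

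\section{CONCLUSIONS}

We have shown that the infection probabilities of the stochastic SIS model on a temporal network are log-convex in powers of the rates, with an exponent determined by the exposure. For sufficiently steep costs, this gives an exact convex formulation of the allocation problem of~\cite{OH}. For flatter costs with diminishing returns, it gives a budget guarantee that depends on the network only through the exposure. The quadratic order of the exponent is optimal for large exposures. We have not optimized the constants or tested the method on contact data, and we do not know whether the order $\sqrt\sigma$ is optimal for small exposures.

\end{document}
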